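# The Lifetime of Low-Rank Training Dynamics in Deep MLPs with Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu et al. (2026) observed that gradient descent (GD) trains each layer of a smooth multi-layer perceptron (MLP) mostly inside a fixed low-dimensional subspace. Their theorem covers two layers, one of them frozen, and its bound depends on the unknown trajectory. We prove the phenomenon at every depth, with all layers trained and no assumption on the trajectory. For $K$ outputs and random orthogonal initialization, the first $t$ updates of every layer lie in a fixed block of size at most $3K\times3K$, up to a total error $O(\delta\eta t)$. Here $\eta$ is the step size, and $\delta$ is explicit and decays like the inverse square root of the width. The bound holds until $\eta t$ is of order $1/\delta$, and a matching lower bound shows that both the rate and this lifetime are optimal. In the original two-layer setting, we give a deterministic bound with explicit constants and an example in which no low-dimensional subspace works for all time.

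## 1 Introduction

Low-rank methods such as LoRA (Hu et al., 2022) suggest that training uses few directions of each weight matrix. For deep *linear* networks this is a theorem. With whitened data and orthogonal initialization, GD changes each layer only within a fixed subspace whose dimension is twice the number of outputs (Yaras et al., 2023).

Xu et al. (2026) found the same behavior, approximately, in MLPs with smooth activations. For a two-layer network with a frozen output layer, they bound each update outside a fixed block by

$$
\eta\sqrt{\sigma_1^2(G_1(t))\,A^2(t)+(d-2K)\,\sigma_{K+1}^2(G_1(t))}. \tag{1}
$$

Here $d$ is the input dimension, $G_1(t)$ is the current gradient, and $A(t)$ measures how far its leading singular subspaces have turned. Whether (1) is small depends on the trajectory. Their quantitative corollary assumes that the gradient decays geometrically, and summing it over $t$ gives a constant that is not shown to be small. They leave joint training open and study deeper networks only by experiment.

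> **Contributions**
>
> - **Every depth, all layers trained (Theorem 3.4).** We replace (1) by $C\eta\delta$, where $\delta$ is known before training and vanishes as the width grows. The bound also holds for the layerwise subspaces that Xu et al. identified experimentally.
> - **Optimality (Theorem 3.5).** The accumulated error can be of order $\delta\eta t$. A constant fraction of the displacement then lies outside the fixed blocks when $\eta t$ reaches order $1/\delta$.
> - **The frozen two-layer setting (Proposition 2.1, Theorem 4.1).** We prove an explicit bound for every width $m\ge d$ and every orthogonal initialization. We also show that a time limit is necessary, whatever subspace is chosen.

**Related work.** Our argument builds on the linear invariance of Yaras et al. (2023). Nonlinear and linear dynamics have been compared in other regimes by Hu et al. (2020), Golikov (2024), and Rawal and DeWeese (2026). Section 5 gives details.

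## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix, or a tuple of matrices, and $\|\cdot\|_{\rm op}$ for the operator norm. The $i$-th singular value is $\sigma_i(\cdot)$ and the range is $\mathcal R(\cdot)$. We set $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity.

**Data.** The inputs are $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ and the labels are $Y\in\mathbb R^{K\times N}$. Put $\Phi=YX^\top$ and $\xi=\max_j\|x_j\|$.

**Network architecture.** For depth $L\ge2$, hidden width $m$, and weights $\Theta=(W_1,\dots,W_L)$, let
$$f_\Theta(X)=W_L\,\phi(W_{L-1}\cdots\phi(W_1X)\cdots).$$
We split the activation as $\phi(z)=\alpha z+\psi(z)$, where $\alpha=\phi'(0)$.

**Training.** GD minimizes $\mathcal L(\Theta)=\frac12\|f_\Theta(X)-Y\|^2$ by
$$\Theta(t+1)=\Theta(t)-\eta\nabla\mathcal L(\Theta(t)).$$
Layer $l$ has gradient $G_l(t)$ and displacement $D_l(t)=W_l(t)-W_l(0)$. The associated linear problem is
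$$E(\Theta)=\alpha^{L-1}W_{L:1}-\Phi,\qquad \bar{\mathcal L}(\Theta)=\tfrac12\|E(\Theta)\|^2 .$$
We write $\bar\Theta(t)$ for GD on $\bar{\mathcal L}$ with the same initialization and step size.

### 2.1 Case Study: Low-Rank Training Dynamics Need Not Last

Since (1) holds for every $t$, one might hope that the displacement stays approximately low-rank forever. The following example satisfies the hypotheses of the main theorem of Xu et al. and rules this out. The proof is in Appendix C.

**Proposition 2.1.** *Let $\phi$ be GELU or SiLU, $L=2$, $K=1$, and let $m=d\ge64$ be a power of two. Let $\mathsf H$ be a $d\times d$ Hadamard matrix with first column $\mathbf 1$. Take*
$$X=\tfrac1{\sqrt2}[I_d,-I_d],\qquad Y=\mathbf 1^\top+\sqrt2\,e_1^\top X,\qquad W_1(0)=\tfrac{\epsilon}{\sqrt d}\mathsf H,$$
*and freeze $W_2=\mathbf 1^\top$. If $0<\epsilon\le d^{-1/2}$ and $\eta>0$ is small enough, then for all large $t$ and every orthogonal projector $P$ of rank $r$,*
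$$\frac{\|D_1(t)P\|^2}{\|D_1(t)\|^2}\le\frac r{d-1}.$$

The leading block of Xu et al. therefore ends up with at most a fraction $2/(d-1)$ of the squared displacement. This leads us to ask **how fast the weights leave their subspaces.**

## 3 Analysis on Deep Nonlinear Networks

### 3.1 Definitions and Assumptions

**Definition 3.1 (Active subspaces).** Set $\mathcal A_L=\mathbb R^K$ and
$$\mathcal A_0=\mathcal R(\Phi^\top)+\mathcal R(W_{L:1}(0)^\top),\qquad \mathcal A_l=W_{l:1}(0)\mathcal A_0+\mathcal R(W_{L:l+1}(0)^\top)\quad(1\le l<L).$$
Let $P_l$ be the orthogonal projector onto $\mathcal A_l$. Define $\mathcal P\Theta=(P_lW_lP_{l-1})_{l=1}^L$, $\mathcal P^\perp=I-\mathcal P$, and
$$\mathrm{Leak}(t)=\|\mathcal P^\perp(\Theta(t)-\Theta(0))\|.$$

These subspaces are known at initialization and have dimension at most $3K$.

**Assumption 3.2 (Data and activation).** We have $XX^\top=I_d$, $2K<d\le m$, and $\sigma_K(\Phi)>0$. The activation satisfies $\phi(0)=0$, $\alpha\ne0$, and $|\phi'|\le\beta$, and $\phi'$ is $\mu$-Lipschitz.

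**Assumption 3.3 (Initialization and training).** Let $O_1,\dots,O_L$ be independent Haar-distributed $m\times m$ orthogonal matrices, and let $\epsilon,\rho>0$. The matrix $W_1(0)$ consists of the first $d$ columns of $\epsilon O_1$, and $W_L(0)$ of the first $K$ rows of $\rho O_L$. For $1<l<L$, $W_l(0)=\epsilon O_l$. All layers are trained, and
$$\pi_0:=|\alpha\epsilon|^{L-1}\rho\le\frac{\sigma_K(\Phi)}{4L}.$$

We make two remarks on this setting.

- **Constants.** In this section and Appendix A, $c$ and $C$ are positive constants that depend only on $L,K,\alpha,\beta,\epsilon,\rho$ and an upper bound on $\|Y\|$. They do not depend on $m,d,N,\mu,\eta$, or time.
- **Normalization.** The convention $XX^\top=NI_d$ with an averaged loss is also covered. Dividing $X$ and $Y$ by $\sqrt N$ and replacing $\phi$ by $\phi(\sqrt N\,\cdot)/\sqrt N$ leaves the iterates, $\alpha$, $\beta$, and $\mu\xi$ unchanged. In that convention, one-hot labels have rescaled norm one.

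### 3.2 Main Results

For an integer horizon $T\ge1$, define
$$\Lambda=\log(mNT),\qquad \delta=\mu\xi\sqrt{\frac{d+\Lambda}{m}}.$$
We also recall the subspace $\mathcal S_{small}$ of Xu et al. It consists of the vectors $v$ such that $v$ is orthogonal to the top $K$ right singular vectors of $G_1(0)$, and $W_1(0)v$ is orthogonal to the top $K$ left ones.

**Theorem 3.4 (Low-rank training at every depth).** *Suppose Assumptions 3.2 and 3.3 hold, and*
$$m\ge\max\{C,\Lambda^2\},\qquad\eta\le c,\qquad\delta(1+\eta T)\le c.$$
*With probability at least $1-1/m$, the following hold for all $0\le t\le T$.*

*(i) We have $\|\nabla\mathcal L(\Theta(t))-\nabla\bar{\mathcal L}(\bar\Theta(t))\|\le C\delta$, and*
$$\|\mathcal P^\perp(\Theta(t+1)-\Theta(t))\|\le C\eta\delta,\qquad \mathrm{Leak}(t)\le C\delta\eta t .$$

*(ii) We have $c\min\{1,\eta t\}\le\|\Theta(t)-\Theta(0)\|\le C$ and $\|f_{\Theta(t)}(X)-\Phi X\|\le C(e^{-c\eta t}+\delta)$.*

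*(iii) Let $U_0$ be an orthonormal basis of $\mathcal S_{small}$, and let $U_l=W_{l:1}(0)U_0/\epsilon^l$. For $1\le l<L$,*
$$\|G_l(t)U_{l-1}\|+\|U_l^\top G_l(t)\|\le C\delta .$$

**Discussion on Theorem 3.4.** Parts (i) and (ii) give
$$\frac{\mathrm{Leak}(t)}{\|\Theta(t)-\Theta(0)\|}\le C\delta(1+\eta t)\qquad(1\le t\le T).$$
The network comes within $O(\delta)$ of the least-squares fit $\Phi X$ at time $\eta t=O(\log(1/\delta))$. The low-rank structure lasts much longer, for all $\eta t\ll1/\delta$.

Part (iii) bounds the three "perturbation" blocks of Xu et al. in every hidden layer. Their remaining block has side $m-d+2K$ in the middle layers. Part (i) reduces this to $3K$ at every width.

**Proof sketch.** Linear GD stays exactly in the active blocks, and nonlinear GD is a perturbation of it. The perturbation has size $O(\delta)$ if the forward and backward signals are spread evenly over the neurons. Two difficulties remain.

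First, a direct Grönwall estimate loses a factor $e^{C\eta t}$. We show that a linear GD step expands distances only in proportion to the residual $E$. The residuals are summable, so errors merely add.

Second, the signals must stay spread out although they depend on the whole initialization. Stability makes each signal a Lipschitz function of $(O_1,\dots,O_L)$, so its coordinates concentrate at scale $m^{-1/2}$. Permutation symmetry forces their means to be $O(m^{-1/2})$ as well. This in turn gives stability for one more step, which closes an induction.

**Sharpness of the bound.** Adding a constant offset to linear labels is enough to attain the upper bound.

**Theorem 3.5 (Matching lower bound).** *In the setting of Theorem 3.4, suppose also that:*

- *the columns of $X$ have equal norms and come in pairs $\pm x$;*
- *$Y=\Phi X+o\mathbf 1_N^\top/\sqrt N$ for a unit vector $o\in\mathbb R^K$;*
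- *for some $\nu>0$, $\phi(z)+\phi(-z)\ge\nu\mu z^2$ whenever $|z|\le\nu/\mu$.*

*Allow all constants to depend on $\nu$, and let $d\ge C\Lambda$. With probability at least $1-C/m$,*
$$c\,\delta\eta t\le\mathrm{Leak}(t)\le C\delta\eta t\qquad\text{whenever } C\le\eta t\le\eta T .$$

The condition on $\phi$ holds for ELU, GELU, and SiLU. Here $\delta\asymp\mu d/\sqrt{mN}$, so the two bounds match in $\mu,d,m,N,\eta$, and $t$, with no logarithmic gap. When $\eta T\asymp1/\delta$, the leak is a constant fraction of the whole displacement.

## 4 Explicit Bounds for Two-Layer Networks

With a frozen output layer, no randomness or large width is needed. Let $W_2$ have full row rank, extreme singular values $\sigma_1$ and $\sigma_K$, and largest column norm $a$. Put
$$\kappa=\frac{\sigma_1}{\sigma_K},\qquad B=\epsilon\sqrt d+\frac{\|\Phi\|}{|\alpha|\sigma_K},\qquad\Gamma=4\kappa^2\mu\xi a\,(\|Y\|+3\beta\sigma_1B),$$
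and let $E_0=\alpha W_2W_1(0)-\Phi$.

**Theorem 4.1.** *Suppose Assumption 3.2 holds, $L=2$, and only $W_1$ is trained. Let $W_1(0)^\top W_1(0)=\epsilon^2I_d$ and $\eta\le(\alpha\sigma_1)^{-2}$. Let $P$ and $P'$ project orthogonally onto $\mathcal R(W_2^\top)$ and $\mathcal R(E_0^\top)$. Whenever $\Gamma\eta t\le1$,*
$$\|G_1(t)-PG_1(t)P'\|\le\Gamma B,\qquad\|D_1(t)-PD_1(t)P'\|\le\Gamma B\eta t .$$
*If $E_0$ has rank $K$ and condition number $\kappa_E$, then also $\|G_1(t)U_0\|\le3\Gamma B$ and $\|U_1^\top G_1(t)\|\le3\kappa_E\Gamma B$, with $U_0,U_1$ as in Theorem 3.4(iii).*

**Discussion on Theorem 4.1.** The active block now has size at most $K\times K$. Consider a scaling like that of the two-layer experiment of Xu et al.: $K$ and $\phi$ are fixed, labels are one-hot, $\xi\asymp\sqrt{d/N}$, $a=O(1)$, $\sigma_K\asymp\sqrt m$, and $\epsilon\lesssim\sqrt{N/(md)}$. Then $\Gamma=O(\sqrt d)$, while the linear dynamics converge on the time scale $1/m$. Over that time the leak is $O(B\sqrt d/m)$, which is small relative to the weight scale $B$ even when $m=d$.

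## 5 Related Work

**Low-dimensional learning in neural networks.** The closest works are Yaras et al. (2023) and Xu et al. (2026). Lemma A.1 is the invariance argument of the former, written with projectors. The nonlinear question and the subspaces in Theorem 3.4(iii) are due to the latter.

**Nonlinear networks near linear ones.** Hu et al. (2020) show that a two-layer network in the kernel scaling initially mimics a linear model. Golikov (2024) compares deep networks with nearly linear leaky-ReLU activations to linear networks, with bounds that diverge in time. Rawal and DeWeese (2026) control deep smooth networks with scalar output through their first escape from the origin. Our estimate continues through convergence of the linear part and up to the optimal time. Identity (5) below is the unsymmetrized form of their matrix imbalance identity.

**Proof techniques.** Lemma A.2 combines a decoupling of modes in the spirit of Saxe et al. (2014), the deficiency margin of Arora et al. (2019), and a path-length estimate as in Oymak and Soltanolkotabi (2019). Proving stability and delocalization by a joint induction is familiar from leave-one-out analyses (Ma et al., 2020; Han, 2025). We obtain delocalization from concentration and permutation symmetry instead.

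## 6 Conclusion

Jointly trained smooth MLPs of any depth learn in fixed blocks of side at most $3K$, up to a leak of $O(\delta)$ per unit time. Both this rate and the resulting lifetime $1/\delta$ are attained.

### 6.1 Limitations and Future Work

**Limitations.** We use whitened inputs, squared loss, and full-batch GD. The constants in Section 3 are not tracked, and they deteriorate with depth and as the initialization shrinks. Those results therefore give no numerical guarantee at small widths. They describe a period in which the network is nearly linear in its input, although its weight dynamics are nonlinear.

**Future work.** Theorem 3.5 excludes odd activations such as $\tanh$, for which we expect a longer lifetime. Unwhitened data and adaptive optimizers are also not covered here.

## A Proofs for Section 3

### A.1 Notation and Assumptions

Assumptions 3.2 and 3.3 hold throughout. Let $\mathcal B(r)=\{\Theta:\max_l\|W_l\|_{\rm op}\le r\}$, which is convex. Let $J(\Theta)$ be the derivative of $E$, so that $\nabla\bar{\mathcal L}=J^*E$. The product $W_{L:1}$ is multilinear and has $K$ rows. Hence, for constant $r$, the maps $E$, $J$, and $\nabla\bar{\mathcal L}$ are bounded by $C$ and $C$-Lipschitz on $\mathcal B(r)$, with $J$ measured in operator norm.

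We use $|\psi(z)|\le\mu z^2/2$ and $|\psi'(z)|\le\mu|z|$, together with the following result.

**Concentration (Meckes, 2019, Theorem 5.17).** Let $\Omega$ be a finite product of connected components of the orthogonal group $O(m)$, with the product of the uniform measures and the Euclidean metric. Every $1$-Lipschitz $F:\Omega\to\mathbb R$ satisfies
$$\mathbb P(|F-\mathbb EF|\ge r)\le2e^{-(m-2)r^2/24}.\tag{2}$$

### A.2 Analytical Gradient Form

The forward pass is $H_0=X$, $Z_l=W_lH_{l-1}$, and $H_l=\alpha Z_l+\psi(Z_l)$. The backward pass is
$$\Delta_L=Z_L-Y,\qquad M_l=W_{l+1}^\top\Delta_{l+1},\qquad\Delta_l=\alpha M_l+\psi'(Z_l)\odot M_l,\qquad G_l=\Delta_lH_{l-1}^\top.\tag{3}$$
A bar denotes the same quantity with $\psi$ set to zero. Since $XX^\top=I_d$, the matrices $\bar G_l=\alpha^{L-1}W_{L:l+1}^\top EW_{l-1:1}^\top$ form $\nabla\bar{\mathcal L}$.

### A.3 Supporting Results

#### A.3.1 Linear Dynamics

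**Lemma A.1.** *Let $P_0,\dots,P_L$ be orthogonal projectors with $P_L=I$, $\Phi P_0=\Phi$, and $P_lW_l(0)=W_l(0)P_{l-1}$ for all $l$. Then $\bar G_l=P_l\bar G_lP_{l-1}$ at every iterate $\bar\Theta(t)$. The projectors of Definition 3.1 satisfy these hypotheses.*

*Proof.* Suppose $P_lW_l=W_lP_{l-1}$ for all $l$. Then
$$EP_0=E,\qquad W_{L:l+1}P_l=W_{L:l+1},\qquad P_{l-1}W_{l-1:1}=W_{l-1:1}P_0.$$
Thus $\bar G_l=P_l\bar G_lP_{l-1}$, and the GD step preserves the relations.

For Definition 3.1, use $W_l(0)^\top W_l(0)=\epsilon^2I$ for $l<L$ and $W_l(0)W_l(0)^\top=\epsilon^2I$ for $1<l<L$. These give $W_l(0)\mathcal A_{l-1}\subseteq\mathcal A_l$ and $W_l(0)^\top\mathcal A_l\subseteq\mathcal A_{l-1}$ for every $l$, which is the required relation. ∎

Fix an SVD $\Phi=\sum_{k=1}^Ks_ko_kv_k^\top$. Call $\Theta$ **decoupled** if $W_l^\top W_l=\epsilon^2I$ for $l<L$ and, with $Q=W_{L-1:1}/\epsilon^{L-1}$,
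$$W_L=\rho\sum_{k=1}^Ko_k(\gamma_1Qu_k+\gamma_2n_k)^\top,\qquad\gamma_1^2+\gamma_2^2=1.$$
Here $v_1,\dots,v_K,u_1,\dots,u_K$ are orthonormal. The $n_k$ are orthonormal vectors in $\mathcal R(Q)^\perp$, omitted if $\gamma_2=0$.

**Lemma A.2.** *There is a constant $R$ such that the gradient flow $\Theta^\circ(\tau)$ of $\bar{\mathcal L}$ from any decoupled point stays in $\mathcal B(R-1)$ and satisfies $\|E(\Theta^\circ(\tau))\|\le Ce^{-c\tau}$.*

*Proof.* After orthogonal changes of basis in the hidden layers, we start from $W_1=\epsilon Q$ and $W_l=\epsilon I$ for $1<l<L$. Let block $k$ have input space $\mathrm{span}(v_k,u_k)$, hidden spaces $\mathrm{span}(Qv_k,Qu_k,n_k)$, and output space $\mathrm{span}(o_k)$. The orthogonal complements form one more block, which has no output.

All weights and $\Phi$ are block diagonal, and the flow preserves this. The extra block is stationary. Each other block follows the gradient flow of its own scalar-output network.

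Fix block $k$. Let $\vartheta$ be its weights, $g$ its end-to-end map including the factor $\alpha^{L-1}$, and $e=g-s_kv_k^\top$. Its matrices have size at most $3\times3$, so $\|\vartheta(0)\|\le C$. Along the flow,
$$-\frac d{d\tau}\|e\|=\frac{\|\dot\vartheta\|^2}{\|e\|}.\tag{4}$$
Since $g(0)v_k=0$ and $\|g(0)\|\le\pi_0$,
$$\|e(0)\|\le s_k+\frac{\pi_0^2}{2s_k}\le s_k+\frac{\pi_0}{8L}.$$

Let $\epsilon_*=\min\{\epsilon,\rho\}$, and let $\tau_1\le\infty$ be the first time that $\|\vartheta-\vartheta(0)\|=\epsilon_*/(2L)$. Until then, every singular value of every layer keeps a fraction $1-1/(2L)$ of its initial size. As $(1-1/(2L))^{L-1}\ge1/2$, the gradients of the first and last layers have norms at least $\pi_0\|e\|/(2\epsilon)$ and $\pi_0\|e\|/(2\rho)$. Hence
$$\|\dot\vartheta\|\ge\frac{\pi_0}{2\epsilon_*}\|e\|\qquad(\tau\le\tau_1).$$

If $\tau_1<\infty$, the path up to $\tau_1$ has length at least $\epsilon_*/(2L)$. By (4), $\|e\|$ has dropped by at least $\pi_0/(4L)$. For $\tau\ge\tau_1$ we therefore have $\|g\|\ge s_k-\|e\|\ge\pi_0/(8L)$. The first-layer gradient gives $\|\dot\vartheta\|\ge\|g\|\|e\|/\|\vartheta\|$, so
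$$\frac d{d\tau}\log\|\vartheta\|\le\frac{\|\dot\vartheta\|}{\|\vartheta\|}\le-\frac{8L}{\pi_0}\frac d{d\tau}\|e\|.$$
Integrating gives $\|\vartheta\|\le C$. Thus $\|\dot\vartheta\|\ge c\|e\|$ at all times, and (4) gives exponential decay. ∎

We fix this $R$ from now on. Primes denote quantities evaluated at $\Theta'$.

**Lemma A.3.** *Let $\mathcal T(\Theta)=\Theta-\eta\nabla\bar{\mathcal L}(\Theta)$. For $\eta\le c$ and $\Theta,\Theta'\in\mathcal B(R)$,*
$$\|\mathcal T(\Theta)-\mathcal T(\Theta')\|\le\big(1+C\eta(\|E\|+\|E'\|)\big)\|\Theta-\Theta'\|.$$

*Proof.* Put $h=\Theta-\Theta'$, $g=J^*E-J'^*E'$, and $e=\|E\|+\|E'\|\le C$. By Taylor's theorem, both $Jh$ and $J'h$ are within $C\|h\|^2$ of $E-E'$. Therefore
$$\langle g,h\rangle=\langle E,Jh\rangle-\langle E',J'h\rangle\ge\|E-E'\|^2-Ce\|h\|^2.$$
Also $\|g\|^2\le C\|E-E'\|^2+Ce^2\|h\|^2$. For $\eta\le c$, expanding the square gives $\|h-\eta g\|^2\le(1+C\eta e)\|h\|^2$. ∎

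Given $c_1>0$, an **$\omega$-trajectory** is a sequence $\Theta(0),\dots,\Theta(n)$ that starts within distance $c_1$ of a decoupled point and satisfies
$$\Theta(t+1)=\mathcal T(\Theta(t))-\eta\zeta(t),\qquad\|\zeta(t)\|\le\omega\qquad(t<n).$$

**Lemma A.4.** *There is a constant $c_1$ such that, if $\eta\le c_1$ and $\omega(1+\eta n)\le c_1$, any two $\omega$-trajectories satisfy the following for $t\le n$.*

*(a) $\Theta(t)\in\mathcal B(R)$ and $\|E(t)\|\le C(e^{-c\eta t}+\omega)$.*

*(b) $\|\Theta(t)-\Theta'(t)\|\le C\|\Theta(0)-\Theta'(0)\|+C\eta\sum_{s<t}\|\zeta(s)-\zeta'(s)\|$.*

*(c) If $\zeta'\equiv0$, then $\|\nabla\bar{\mathcal L}(\Theta(t))-\nabla\bar{\mathcal L}(\Theta'(t))\|\le C(\omega+\|\Theta(0)-\Theta'(0)\|)$.*

*Proof.* **Contraction near a minimizer.** We have $E(\mathcal T(\Theta))=(I-\eta\mathcal N(\Theta))E(\Theta)$, where
$$\mathcal N(\Theta)=\int_0^1J\big(\Theta-u\eta\nabla\bar{\mathcal L}(\Theta)\big)J(\Theta)^*\,du .$$
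On $\mathcal B(R)$, this operator is $C$-Lipschitz and within $C\eta$ of $JJ^*$. Let
$$\mathcal C=\{\Theta\in\mathcal B(R):\|E\|\le\sigma_K(\Phi)/2\}.$$
On $\mathcal C$, we have $\sigma_K(\alpha^{L-1}W_{L:2})\ge\sigma_K(\Phi)/(2R)$. The first-layer component of $J^*$ then gives $JJ^*\succeq cI$. Hence $\|I-\eta\mathcal N\|_{\rm op}\le1-c\eta$ on $\mathcal C$.

**Part (a).** Let $\gamma$ be a small constant, and let $\Theta^\circ$ be the flow from the nearby decoupled point. By Lemma A.2, there is a constant $\tau_0$ with $\|E(\Theta^\circ(\tau))\|\le\gamma$ for $\tau\ge\tau_0$. Put $t_0=\lceil\tau_0/\eta\rceil$.

As long as $y_t=\|\Theta(t)-\Theta^\circ(\eta t)\|\le1$, the usual Euler estimate gives
$$y_{t+1}\le(1+C\eta)y_t+C\eta(\eta+\omega).$$
If $c_1$ is small in terms of $\gamma$, it follows that $y_t\le\gamma$ for $t\le\min\{t_0,n\}$. This proves (a) for these $t$. If $n>t_0$, it also gives $\|E(t_0)\|\le C\gamma$ and $\Theta(t_0)\in\mathcal B(R-1+\gamma)$.

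Now suppose $\Theta(t_0),\dots,\Theta(t-1)\in\mathcal C$. At these steps, $\|E(s+1)\|\le(1-c\eta)\|E(s)\|+C\eta\omega$. Iterating and summing the step lengths gives
$$\|E(t)\|\le C\gamma e^{-c\eta(t-t_0)}+C\omega,\qquad\|\Theta(t)-\Theta(t_0)\|\le C\gamma+C\omega\eta n,$$
with constants independent of $\gamma$. For small $\gamma$ and $c_1$, these bounds place $\Theta(t)$ in $\mathcal C$. Induction proves (a).

**Part (b).** Iterate Lemma A.3. By (a), the product of all expansion factors is at most $\exp(C+C\omega\eta n)\le C$.

**Part (c).** Put $w=\omega+\|\Theta(0)-\Theta'(0)\|$. By (b), and by (a) applied to $\Theta'$ with $\omega=0$,
$$\|\Theta(t)-\Theta'(t)\|\,\|E'(t)\|\le Cw(1+\eta t)e^{-c\eta t}\le Cw.$$
For $t\le t_0$, part (b) gives $\|E(t)-E'(t)\|\le Cw$. For $t\ge t_0$, contraction and the Lipschitz bound on $\mathcal N$ give
$$\|E(t+1)-E'(t+1)\|\le(1-c\eta)\|E(t)-E'(t)\|+C\eta w.$$
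Thus $\|E-E'\|\le Cw$ throughout. Finally,
$$\|J^*E-J'^*E'\|\le C\|E-E'\|+C\|\Theta-\Theta'\|\|E'\|\le Cw.\qquad∎$$

#### A.3.2 Gradient Bounds

Let $z_{l,j}$ be column $j$ of $Z_l$. For $k\le K$, define
$$b_{L-1,j,k}=W_L^\top e_k,\qquad b_{l,j,k}=W_{l+1}^\top\big(\phi'(z_{l+1,j})\odot b_{l+1,j,k}\big).$$
The **signals** of layer $l<L$ are the vectors $b_{l,j,k}$ and, for $x_j\neq0$, the vectors $z_{l,j}/\|x_j\|$. A vector $u\in\mathbb R^m$ is **$A$-flat** if
$$\|u\|_\infty\le A\sqrt{\Lambda/m}\quad\text{and}\quad\|u\|_4\le Am^{-1/4}.$$
Let $\mathcal F_A$ be the set of $\Theta\in\mathcal B(R)$ whose signals are all $A$-flat.

**Lemma A.5.** *Let $A\ge1$ and $A^2\delta\le1$. The following hold with constants independent of $A$.*

*(a) On $\mathcal B(R)$, every signal has norm at most $C$, and $z_{l,j}/\|x_j\|$ is $C$-Lipschitz. The signal $b_{l,j,k}$ is $C$-Lipschitz on the subset where $b_{l',j,k}$ is $A$-flat for all $l'>l$.*

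*(b) On $\mathcal F_A$, the maps $\psi(Z_l)$, $Z_L-\bar Z_L$, $M_l-\bar M_l$ (for $l<L$), and $\nabla\mathcal L-\nabla\bar{\mathcal L}$ have norm and Lipschitz constant at most $C_2A^2\delta$, for a constant $C_2$.*

*Proof.* (a) The norm bounds and the forward Lipschitz bound follow by induction from $\phi(0)=0$ and $|\phi'|\le\beta$. The backward induction has one further term:
$$\|(\phi'(z_{l+1,j})-\phi'(z'_{l+1,j}))\odot b'_{l+1,j,k}\|\le C\mu\xi A\sqrt{\Lambda/m}\,\|\Theta-\Theta'\|\le C\|\Theta-\Theta'\|.$$

(b) Call a matrix function on $\mathcal F_A$ *tame* if its operator norm and its Euclidean Lipschitz constant are at most $C$. Call it *small* if its Euclidean norm and Lipschitz constant are at most $CA^2\delta$. Small functions are tame, and so are sums and products of tame functions. A product of a tame and a small function is small. The functions $W_l$, $X$, and $Y$ are tame.

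**Forward pass.** Since $\sum_j\|x_j\|^2=d$, flatness gives
$$\|\psi(Z_l)\|^2\le\frac{\mu^2}4\sum_j\|z_{l,j}\|_4^4\le\frac{\mu^2A^4\xi^2d}{4m}\le A^4\delta^2.$$
Every entry of $Z_l$ lies in the interval $|z|\le A\xi\sqrt{\Lambda/m}$, on which $|\psi'|\le A\delta$. So $\psi(Z_l)$ is small whenever $Z_l$ is tame. By induction, all $Z_l$ and $H_l$ are tame, and they differ from their barred versions by small functions.

**Backward pass.** Let $r_j$ be column $j$ of $\Delta_L$. This matrix is tame and has $K$ rows, so $\sum_j\|r_j\|^2\le C$. Column $j$ of $M_l$ equals $\sum_k(r_j)_kb_{l,j,k}$. Its Euclidean norm is at most $C\|r_j\|$, and its entries are at most $CA\sqrt{\Lambda/m}\,\|r_j\|$ in absolute value. Together with (a), this gives
$$\|\psi'(Z_l)\odot M_l\|\le CA\delta,\qquad\|\psi'(Z_l)\odot(M_l-M_l')\|\le A\delta\|M_l-M_l'\|,$$
$$\|(\psi'(Z_l)-\psi'(Z_l'))\odot M_l'\|^2\le C\mu^2\xi^2\|\Theta-\Theta'\|^2\,\frac{A^2\Lambda}m\sum_j\|r_j'\|^2\le CA^2\delta^2\|\Theta-\Theta'\|^2.$$
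So $\psi'(Z_l)\odot M_l$ is small whenever $M_l$ is tame. By downward induction in (3), all $M_l$ and $\Delta_l$ are tame, and they differ from their barred versions by small functions. Hence
$$G_l-\bar G_l=(\Delta_l-\bar\Delta_l)H_{l-1}^\top+\bar\Delta_l(H_{l-1}-\bar H_{l-1})^\top$$
is small. ∎

#### A.3.3 Random Initialization

Here and in Section A.4, we condition on the determinants of $O_1,\dots,O_L$. The tuple $(O_1,\dots,O_L)$ is then uniform on a space $\Omega$ to which (2) applies. All bounds are uniform in the determinants.

**Lemma A.6.** *With probability at least $1-Ce^{-c\sqrt m}$, the point $\Theta(0)$ is within $Cm^{-1/8}$ of a decoupled point.*

*Proof.* Condition on $O_1,\dots,O_{L-1}$, and let $Q=W_{L-1:1}(0)/\epsilon^{L-1}$. Since $K<m$, the matrix $F=W_L(0)^\top[o_1,\dots,o_K]/\rho$ is a uniformly distributed orthonormal $K$-frame.

Let $\Pi_0,\Pi_1,\Pi_2$ project onto $Q\mathcal R(\Phi^\top)$, $Q(\mathcal R(\Phi^\top)^\perp)$, and $\mathcal R(Q)^\perp$. Their ranks are $K$, $d-K$, and $m-d$. Set $\gamma_2=\sqrt{(m-d)/m}$ if $m-d\ge K$, and $\gamma_2=0$ otherwise. Set $\gamma_0=0$ and $\gamma_1=\sqrt{1-\gamma_2^2}$.

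The matrix $F^\top\Pi_iF$ has mean $(\operatorname{rank}\Pi_i/m)I_K=\gamma_i^2I_K+O(1/m)$, and its entries are $2$-Lipschitz in $O_L$. Apply (2) with $r=m^{-1/4}$. With the stated probability, all singular values of $\Pi_iF$ are within $Cm^{-1/8}$ of $\gamma_i$.

Replace these singular values by $\gamma_i$. When $\gamma_i>0$, we have $\operatorname{rank}\Pi_i\ge K$, so the left singular vectors can be taken in $\mathcal R(\Pi_i)$. The sum of the three modified matrices defines the last layer of a decoupled point. ∎

**Lemma A.7.** *Let $m\ge\max\{4,\Lambda^2\}$, and let $\mathcal G\subseteq\Omega$ have probability at least $1/2$. Let $u:\mathcal G\to\mathbb R^m$ be $1$-Lipschitz with $\|u\|\le1$. Suppose its coordinates are identically distributed given $\mathcal G$. Then, for an absolute constant $A_0\geq 1$,*
$$\mathbb P(\mathcal G\cap\{u\text{ is not }A_0\text{-flat}\})\le2(m+1)e^{-3\Lambda}.$$

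*Proof.* Constants in this proof are absolute. By Kirszbraun's theorem, $u$ extends to a $1$-Lipschitz map on $\Omega$. By (2),
$$\operatorname{Var}(u_i)\le C/m,\qquad\mathbb E|u_i-\mathbb Eu_i|^4\le C/m^2.$$
The hypotheses give $\mathbb E[u_i^2\mid\mathcal G]\le1/m$. The triangle inequality in $L^2(\mathbb P(\cdot\mid\mathcal G))$ then yields
$$|\mathbb Eu_i|\le m^{-1/2}+\sqrt{2\operatorname{Var}(u_i)}\le Cm^{-1/2}.$$
It follows that $\mathbb E\|u\|_4\le Cm^{-1/4}$. Apply (2) with $r=12\sqrt{\Lambda/m}\le12m^{-1/4}$ to the $m+1$ functions $u_1,\dots,u_m,\|u\|_4$, each of which is $1$-Lipschitz. ∎

### A.4 Proof of Theorem 3.4

**The signals stay flat.** Let $A\ge1$ be a constant chosen below, and put $\omega=C_2A^2\delta$. By taking the constant $c$ in the theorem small in terms of $A$, we may assume that $A^2\delta\le1$, $\eta\le c_1$, and $\omega(1+\eta T)\le c_1$.

List the signals of $\Theta(0),\dots,\Theta(T)$ in order of time and, within each time, in decreasing order of layer. Let $\mathcal G_0$ be the event that $\Theta(0)$ is within $c_1/2$ of a decoupled point. Let $\mathcal G_n$ be the event that, in addition, the first $n$ signals are $A$-flat. Suppose signal $n+1$, denoted $u$, belongs to time $t$. We check the hypotheses of Lemma A.7.

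*Lipschitz continuity.* On $\mathcal G_n$, all signals before time $t$ are flat. Applying Lemmas A.4(a) and A.5(b) alternately shows that $\Theta(s)\in\mathcal F_A$ for $s<t$, and that $\Theta(0),\dots,\Theta(t)$ is an $\omega$-trajectory with $\zeta=\nabla\mathcal L-\nabla\bar{\mathcal L}$.

For two initializations in $\mathcal G_n$ and $s\le t$, Lemmas A.4(b) and A.5(b) give
$$\|\Theta(s)-\Theta'(s)\|\le C\|\Theta(0)-\Theta'(0)\|+C\eta\omega\sum_{r<s}\|\Theta(r)-\Theta'(r)\|.$$
Since $\omega\eta T\le c_1$, the discrete Grönwall inequality shows that $\Theta(t)$ is $C$-Lipschitz on $\mathcal G_n$. By Lemma A.5(a) and the ordering of the list, $u$ is bounded by $C_*$ and $C_*$-Lipschitz on $\mathcal G_n$. The constant $C_*\ge1$ does not depend on $n$ or on $A$. We now fix $A=A_0C_*$.

*Symmetry.* Suppose $u$ belongs to layer $l$. For an even permutation matrix $S$, the map $(O_l,O_{l+1})\mapsto(SO_l,O_{l+1}S^\top)$ preserves the measure on $\Omega$. It relabels the neurons of layer $l$ and commutes with GD. It therefore preserves $\mathcal G_n$ and sends $u$ to $Su$. Even permutations act transitively, so the coordinates of $u$ are identically distributed given $\mathcal G_n$.

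Lemma A.7, applied to $u/C_*$, now gives $\mathbb P(\mathcal G_n\setminus\mathcal G_{n+1})\le2(m+1)e^{-3\Lambda}$ whenever $\mathbb P(\mathcal G_n)\ge1/2$. The list has at most $CNT$ entries. By Lemma A.6 and induction, every $\mathcal G_n$ has probability at least
$$1-Ce^{-c\sqrt m}-C(mNT)^{-2}\ge1-1/m .$$
We work on the last of these events. On it, $\Theta(0),\dots,\Theta(T)$ is an $\omega$-trajectory in $\mathcal F_A$, with $\omega\le C\delta$.

**Part (i).** Lemmas A.4(c) and A.5(b) give the gradient bound. Lemma A.1 gives $\mathcal P^\perp\nabla\bar{\mathcal L}(\bar\Theta(t))=0$, and the other two bounds follow. Summing also gives $\|\Theta(t)-\bar\Theta(t)\|\le C\delta\eta t$.

**Part (ii).** The output bound follows from $f_\Theta(X)-\Phi X=(Z_L-\bar Z_L)+EX$. The upper bound on the displacement follows by summing $\|\nabla\mathcal L(\Theta(t))\|\le C(e^{-c\eta t}+\delta)$.

For the lower bound, note that $\sigma_K(E(0))\ge\sigma_K(\Phi)-\pi_0\ge c$ and $\sigma_K(W_{L:2}(0))=\rho\epsilon^{L-2}$. So $\|\nabla\bar{\mathcal L}(\Theta(0))\|\ge c$, and along $\bar\Theta$ this gradient changes by at most $C\eta$ per step. The descent lemma gives
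$$\bar{\mathcal L}(\Theta(0))-\bar{\mathcal L}(\bar\Theta(t))\ge\frac\eta2\sum_{s<t}\|\nabla\bar{\mathcal L}(\bar\Theta(s))\|^2\ge c\min\{1,\eta t\}.$$
As $\bar{\mathcal L}$ is $C$-Lipschitz on $\mathcal B(R)$, we get $\|\bar\Theta(t)-\Theta(0)\|\ge c\min\{1,\eta t\}$. The error $C\delta\eta t$ is at most half of this when $\delta(1+\eta T)$ is small enough.

**Part (iii).** The matrix $\bar G_1(0)=\alpha^{L-1}W_{L:2}(0)^\top E(0)$ has rank $K$ and is within $C\delta$ of $G_1(0)$. By the Eckart–Young theorem, $G_1(0)$ is within $C\delta$ of its own rank-$K$ truncation. That truncation is annihilated by $U_0$ on the right and by $U_1^\top$ on the left. Hence
$$\|\bar G_1(0)U_0\|+\|U_1^\top\bar G_1(0)\|\le C\delta.$$
The two singular value bounds from part (ii) give $\|E(0)U_0\|\le C\delta$ and $\|W_L(0)U_{L-1}\|\le C\delta$. Since $W_{L:1}(0)U_0=\epsilon^{L-1}W_L(0)U_{L-1}$, we also get $\|\Phi U_0\|\le C\delta$.

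Put $\hat P_l=I-U_lU_l^\top$ for $l<L$, and $\hat P_L=I$. Consider linear GD with the target replaced by $\Phi\hat P_0$ and the initial last layer replaced by $W_L(0)\hat P_{L-1}$. The first assertion of Lemma A.1 is purely algebraic and applies to this problem with the projectors $\hat P_l$. Its gradients therefore satisfy $\hat G_l(t)U_{l-1}=0$ and $U_l^\top\hat G_l(t)=0$.

Both replacements have size $O(\delta)$. By induction with Lemma A.4(a), the modified iterates form a $C\delta$-trajectory of the original linear problem. Lemma A.4(c) and part (i) give $\|G_l(t)-\hat G_l(t)\|\le C\delta$, which proves the claim. ∎

### A.5 Proof of Theorem 3.5

Let $\gamma\in(0,1)$ be a small constant chosen below. We may assume $\delta(1+\eta T)\le\gamma$ and $\Lambda\le\gamma^2d$. Unless stated otherwise, constants below do not depend on $\gamma$.

The law of $\mathcal A_1$ is rotation invariant, so $\mathbb E\|P_1\mathbf 1_m\|^2\le3K$. By Markov's inequality, $\|P_1\mathbf 1_m\|\le\gamma\sqrt m$ except with probability $3K/(\gamma^2m)$. We work on this event and on the event of Section A.4.

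**A functional that detects the leak.** By Lemma A.4(a) with $\omega=0$, the sequence $\bar\Theta(t)$ converges to some $\Theta^\infty\in\mathcal B(R)$. It satisfies $E(\Theta^\infty)=0$ and $\|\bar\Theta(t)-\Theta^\infty\|\le Ce^{-c\eta t}$. Define
$$v=\frac{(I-P_1)\mathbf 1_m}{\sqrt m},\qquad b=\alpha^{L-2}(W^\infty_{L:2})^\top o,\qquad\lambda(\Theta)=(W_2^\infty b)^\top W_2v-b^\top W_1W_1(0)^\top v.$$
Since $\alpha(W_1^\infty)^\top b=\Phi^\top o$, we have $c\le\|b\|\le C$. The linear functional $\lambda$ has norm at most $C$. It vanishes on the range of $\mathcal P$, because $P_1v=0$ and $P_0W_1(0)^\top v=0$. Therefore
$$|\lambda(\nabla\mathcal L(\Theta(t)))|\le C\delta,\qquad\lambda(\Theta(t)-\Theta(0))\le C\,\mathrm{Leak}(t).$$

**Its drift has a fixed sign.** Choose $\tau_\gamma$ so that $(1+\tau)e^{-c\tau}\le\gamma$ for $\tau\ge\tau_\gamma$, and fix $t\le T$ with $\eta t\ge\tau_\gamma$. Then $\|\Theta(t)-\Theta^\infty\|\le C\gamma$. From (3),
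$$W_2^\top G_2-G_1W_1^\top=M_1\psi(Z_1)^\top-(\psi'(Z_1)\odot M_1)Z_1^\top.\tag{5}$$
Multiply (5) by $b^\top$ on the left and by $v$ on the right.

The left side differs from $\lambda(\nabla\mathcal L)$ by $b^\top(W_2-W_2^\infty)^\top G_2v-b^\top G_1D_1^\top v$. This is $O(\gamma\delta)$, because
$$\|G_2v\|\le C\delta,\qquad\|G_1\|\le C(e^{-c\eta t}+\delta),\qquad\|D_1^\top v\|\le C\delta\eta t.$$

On the right side, flatness bounds the second term by $C\mu\xi\sqrt{\Lambda/m}\le C\gamma\delta$. For the first term, note that $\bar M_1(\Theta^\infty)=-b\mathbf 1_N^\top/\sqrt N$. Lemma A.5(b) gives $\|M_1-\bar M_1(\Theta^\infty)\|\le C\gamma$ and $\|\psi(Z_1)\|\le C\delta$. As $\|v-\mathbf 1_m/\sqrt m\|\le\gamma$, we obtain
$$\lambda(\nabla\mathcal L(\Theta(t)))=-\frac{\|b\|^2}{\sqrt{mN}}\sum_{i,j}\psi\big((Z_1)_{ij}\big)+O(\gamma\delta).$$

Every entry of $Z_1$ has absolute value at most $A\delta/\mu\le\nu/\mu$. Pairing $x$ with $-x$ gives
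$$\sum_{i,j}\psi\big((Z_1)_{ij}\big)\ge\frac{\nu\mu}2\|Z_1\|^2=\frac{\nu\mu}2\|W_1(t)\|^2\ge\frac{\nu\mu}2(\epsilon\sqrt d-C)^2\ge c\mu d,$$
where we used $d\ge\gamma^{-2}$. Since $\xi^2=d/N$ and $\Lambda\le d$, we have $\delta\le\sqrt2\,\mu d/\sqrt{mN}$. For small enough $\gamma$, it follows that $\lambda(\nabla\mathcal L(\Theta(t)))\le-c\delta$.

**Final result.** Summing the GD updates gives
$$C\,\mathrm{Leak}(t)\ge\lambda(\Theta(t)-\Theta(0))\ge c\delta\eta t-C\delta(\tau_\gamma+1).$$
This is the lower bound once $\eta t$ exceeds a constant. The upper bound is Theorem 3.4(i). ∎

## B Proof of Theorem 4.1

Put $S=\alpha^2W_2^\top W_2$ and $F=I-\eta S$, so that $0\preceq F\preceq I$. Linear GD with $W_2$ frozen has iterates and gradients
$$\bar W_1(t)=F^tW_1(0)+(I-F^t)W_2^+\Phi/\alpha,\qquad\bar G_1(t)=\alpha W_2^\top(I-\eta\alpha^2W_2W_2^\top)^tE_0,$$
where $+$ denotes the pseudoinverse. Thus $\|\bar W_1(t)\|\le B$ and $\bar G_1(t)=P\bar G_1(t)P'$.

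**The nonlinear term.** By (3), $G_1=\alpha W_2^\top(\alpha W_2W_1-\Phi)+\zeta$, where
$$\zeta=\alpha W_2^\top W_2\psi(Z_1)X^\top+\big(\psi'(Z_1)\odot W_2^\top\Delta_2\big)X^\top.$$
Let $w_i$ be row $i$ of $W_1$. Row $i$ of $Z_1$ has Euclidean norm $\|w_i\|$ and entries bounded by $\xi\|w_i\|$. Summing over rows gives
$$\|W_2\psi(Z_1)\|\le\tfrac12\mu\xi a\|W_1\|^2,\qquad\|\psi'(Z_1)\odot W_2^\top\Delta_2\|\le\mu\xi a\|W_1\|\|\Delta_2\|.$$
Also $\|\Delta_2\|\le\|Y\|+\beta\sigma_1\|W_1\|$. Whenever $\|W_1\|\le2B$, we therefore have
$$\|\zeta\|\le2\mu\xi aB(\|Y\|+3\beta\sigma_1B)=\frac{\Gamma B}{2\kappa^2}.$$

**Accumulation.** We have $W_1(t)-\bar W_1(t)=-\eta\sum_{s<t}F^{t-1-s}\zeta(s)$. By induction, $\|W_1(t)\|\le2B$ whenever $\Gamma\eta t\le1$. Next,
$$\eta\sum_{k\ge0}\|SF^k\|_{\rm op}\le\eta\alpha^2\sigma_1^2\sum_{k\ge0}(1-\eta\alpha^2\sigma_K^2)^k=\kappa^2.$$
Hence $G_1(t)-\bar G_1(t)=\zeta(t)+S(W_1(t)-\bar W_1(t))$ has norm at most $(1+\kappa^2)\Gamma B/(2\kappa^2)\le\Gamma B$. The first two bounds follow.

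**The subspaces $U_0$ and $U_1$.** The Eckart–Young argument of Section A.4 bounds $\|\bar G_1(0)U_0\|$ and $\|U_1^\top\bar G_1(0)\|$ by $2\Gamma B$. If $E_0$ has rank $K$, then
$$\bar G_1(t)=F^t\bar G_1(0)=\bar G_1(0)\,E_0^+(I-\eta\alpha^2W_2W_2^\top)^tE_0.$$
So $\|\bar G_1(t)U_0\|\le2\Gamma B$ and $\|U_1^\top\bar G_1(t)\|\le2\kappa_E\Gamma B$. Adding $\|G_1(t)-\bar G_1(t)\|\le\Gamma B$ gives the last two bounds. ∎

## C Proof of Proposition 2.1

For both activations, $\alpha=1/2$. The function $\psi$ is smooth, even, and unbounded, with $0\le\psi(z)\le z^2$ and $\psi'(z)>0$ for $z>0$.

Let $h_k$ be column $k$ of $\mathsf H$. Suppose column $k$ of $W_1$ equals $\sqrt2\,u_kh_k$, as it does initially with $u_k=u_0:=\epsilon/\sqrt{2d}\le1/d$. The outputs at $\pm e_k/\sqrt2$ are then $\pm\frac12u_k\mathbf 1^\top h_k+d\psi(u_k)$.

For $k\ge2$, the two residuals are equal, and the gradient of the column is $\sqrt2(d\psi(u_k)-1)\psi'(u_k)h_k$. For $k=1$, the gradient is a multiple of $\mathbf 1$ by symmetry. The form of $W_1$ is therefore preserved, and GD becomes $u_k\leftarrow u_k-\frac\eta{2d}\ell_k'(u_k)$, where
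$$\ell_1(u)=(du/2-1)^2+(d\psi(u)-1)^2,\qquad\ell_k(u)=(d\psi(u)-1)^2\quad(k\ge2).$$

The function $\ell_1$ is smooth and coercive, so it does not increase along GD for small $\eta$. Since $\ell_1(u_0)\le2$, we get $|u_1(t)|\le5/d$, and so $|u_1(t)-u_0|\le6/d$.

Let $u_*>0$ solve $d\psi(u_*)=1$. Then $u_*\ge d^{-1/2}\ge8/d$. For small $\eta$, the update map for $k\ge2$ is increasing on $[0,u_*]$, fixes $u_*$, and lies above the identity on $(0,u_*)$. The common value $u_2(t)=\dots=u_d(t)$ therefore increases to $u_*$. For large $t$, this gives $u_2(t)-u_0>6/d\ge|u_1(t)-u_0|$.

The singular values of $D_1(t)$ are $\sqrt{2d}\,|u_k(t)-u_0|$, so for large $t$ the largest $d-1$ are equal and positive. Hence $\|D_1(t)P\|^2\le r\,\sigma_1^2(D_1(t))\le\frac r{d-1}\|D_1(t)\|^2$. The iterates are bounded, so the bounded-residual assumption of Xu et al. holds as well. ∎
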